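# Population recovery through non-invertible noise, and a reverse Bonami-Beckner inequality for sums of product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reverse Bonami-Beckner inequality for sparse functions says that bit-flip noise shrinks the $L_1$ norm of a function supported on $k$ points by a factor of at most $\mathrm{poly}(k)$. We ask what remains of it when the noise is not invertible, so that different populations can produce identical samples. We show that, for every finite memoryless channel, the inequality holds modulo the kernel of the channel.

This follows from a structure theorem. Every linear combination $F$ of $k$ product distributions, with marginals from a fixed finite set, can be rewritten exactly using $\mathrm{poly}(k)$ such distributions and coefficients of total magnitude $\mathrm{poly}(k)\|F\|_1$. The bounds do not depend on the dimension. For example, $\|T_\mu F\|_1\ge k^{-O(\log(2/\mu))}\|F\|_1$ for every linear combination of $k$ conjunctions.

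## 1 Introduction

A survey asks $n$ yes/no questions. On each question a respondent is in favor, against, or undecided, and an undecided respondent answers by tossing a coin. Each answer is then flipped with some probability to protect privacy. Some information is lost for good: no amount of data distinguishes an undecided population from one that is evenly split. Are exact coincidences of this kind the only obstacle to recovery? Or can they combine, over many questions, into near-coincidences that take exponentially many samples to resolve?

In the general model, a *channel* $W$ assigns to each symbol of a finite alphabet $\Sigma$ a distribution on a finite set $\Omega$. We view it as a linear map $W:\mathbb R^\Sigma\to\mathbb R^\Omega$. A *population* is a distribution $\pi$ on $\Sigma^n$ supported on at most $k$ strings. A sample is produced in two steps:

- Draw a string from $\pi$.
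- Pass each of its symbols independently through $W$.

Samples thus have distribution $W^{\otimes n}\pi$. The standard example flips a bit with probability $(1-\mu)/2$, and then $W^{\otimes n}$ is the noise operator $T_\mu$.

Population recovery was introduced by Dvir et al. [DRWY12]. For bit flips, Wigderson and Yehudayoff [WY12] solved it with dependence $k^{O(\log k)}$ on the support size. Lovett and Zhang [LZ14] improved this by proving
$$\|T_\mu f\|_1\ge k^{-O(\log\log k+\log 1/\mu)}\|f\|_1$$
for functions $f$ supported on $k$ points. De, Saks and Tang [DST16] obtained polynomial dependence on $k$, with exponent $\tilde O(1/\mu^4)$.

When $W$ has a kernel, $\pi$ itself cannot be recovered. One can still hope to learn how $\pi$ would look through a second channel $W'$ on the same alphabet. In the survey, this could be the distribution of the answers before they were flipped. The condition $\ker W\subseteq\ker W'$ is necessary already for $n=1$. Indeed, the normalized positive and negative parts of a vector in $\ker W\setminus\ker W'$ are populations that agree through $W$ and differ through $W'$. We show that this condition suffices for recovery from polynomially many samples.

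**Theorem 1.1.** *For every channel $W$ there is a constant $C\ge1$ such that the following holds for all $n\ge 1$, all $k\ge2$, and every channel $W'$ with $\ker W\subseteq\ker W'$.*

1. *Every $f:\Sigma^n\to\mathbb R$ supported on at most $k$ strings satisfies*
$$\|W^{\otimes n}f\|_1\ge k^{-C}\,\|W'^{\otimes n}f\|_1 .$$
2. *For $0<\varepsilon<1$, given $k^{O(C)}(n\log|\Sigma|+\log(1/\varepsilon))/\varepsilon^2$ samples of $W^{\otimes n}\pi$, one can find a population $\tilde\pi$ such that $\|W'^{\otimes n}(\tilde\pi-\pi)\|_1\le\varepsilon$ with probability at least $0.9$.*

Part 2 bounds only the number of samples. Polynomial running time is not expected in this generality, since the problem contains that of learning juntas on $\log k$ variables [CM19].

The theorem comes from a statement about product distributions. Let $V$ be a set of $m\ge2$ distributions on $\Omega$, and for $x\in V^n$ write $P_x=x_1\otimes\cdots\otimes x_n$. An *expansion* of $F:\Omega^n\to\mathbb R$ is an identity
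$$F=\sum_{x\in V^n}g(x)P_x .$$
Its *size* is $|\mathrm{supp}(g)|$ and its *weight* is $\|g\|_1$. The weight is at least $\|F\|_1$, and the ratio of the two measures how much cancellation occurs.

This ratio can be exponential in the size. Let $U_0$ be uniform on $\{0,1\}^n$, and let $U_j$ be uniform on the strings whose first $1$ is in position $j$. The point mass at the origin equals
$$2^nU_0-\sum_{j=1}^n2^{n-j}U_j. \tag{1}$$
The $U_j$ are linearly independent, so no other choice of their coefficients works. To remove the cancellation one has to introduce new terms. Our main result is that polynomially many terms always suffice.

Two parameters of $V$ enter the bound. Let $\zeta=\min_{a\ne b\in V}\frac12\|a-b\|_1$. Let $\kappa\ge1$ be the least number such that every $h\in\mathrm{span}(V)$ has an expansion, with $n=1$, of weight at most $\kappa\|h\|_1$.

**Theorem 1.2.** *There is a constant $C=O(m\log(m\kappa/\zeta))$ such that, for all $n$ and $k$, every $F$ with an expansion of size at most $k$ has an expansion of size at most $k^C$ and weight at most $k^C\|F\|_1$.*

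In terms of channels, every $f$ supported on $k$ strings lies within $L_1$ distance $k^C\|W^{\otimes n}f\|_1$ of $\ker W^{\otimes n}$. On the boolean cube we obtain the following inequality. The *bias* of a bit is its probability of being $1$.

**Theorem 1.3.** *Let $B\subset[0,1]$ consist of $m\ge2$ numbers at pairwise distance at least $\beta$, and let $0<\mu<1$. If $F:\{0,1\}^n\to\mathbb R$ is a linear combination of $k$ product distributions with biases in $B$, then*
$$\|T_\mu F\|_1\ge k^{-O(m\log(2/\mu\beta))}\|F\|_1 .$$
*For every such $B$, the exponent cannot be smaller than $\frac{m-1}{\log m}\log\frac1\mu$. In particular, a polynomial bound holds for a set of biases if and only if that set is finite.*

Taking $B=\{0,\frac12,1\}$ gives exponent $O(\log(2/\mu))$ for all linear combinations of $k$ conjunctions. These include polynomials with $k$ monomials in $0/1$ variables, and weighted sums of decision trees with $k$ leaves in total. Their supports can be exponentially large. For $B=\{0,1\}$ and $\mu\le 1/2$, the theorem gives the bound asked for in [LZ14, Problem 4.1].

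**Related works.** The closest results are the inequalities of [LZ14, DST16]. Their proofs isolate one large coefficient and damp the distant ones, which gives a lower bound in terms of the original coefficients. Example (1) shows that no such polynomial bound exists for non-invertible channels. For bit flips without a bound on the support, recovery requires superpolynomially many samples [DOS17, PSW17].

Chen and Moitra [CM19] showed that a mixture of $k$ subcubes is determined by its moments of order $O(\log k)$. Their quantitative bounds lose factors exponential in a power of $k$. For $k$ product distributions that are pairwise $\zeta$-separated in each of $k-1$ coordinates, Gordon et al. [GJM+23] proved a condition number bound of the form $(1/\zeta)^{O(k)}$. The algorithmic problem of estimating the distance between two given mixtures is studied in [FFYZ26, BCFM26].

Our proof borrows three ideas. Recursing on the strings that disagree with a majority goes back to [WY12] and [LZ14, Proposition 3.9]. Using the noise itself to damp distant strings is from [LZ14]. Paying for a sum over subsets with this damping is from [DST16].

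**Proof overview.** We rewrite $F$ one coordinate at a time. Let $a$ be the most common marginal in the current coordinate. For any functional $\ell$ with $\ell(a)=1$, we split $F$ into a main part $a\otimes\ell(F)$ and a few side parts. The side parts involve only the terms whose marginal is not $a$.

We choose $\ell$ at random. Usually it is a likelihood ratio at a random sample from $a$, which shrinks the fractional moments of every other marginal. Occasionally it is a functional that annihilates the second most common marginal. These occasional steps keep the expected number of terms polynomial.

The new coefficients are linear functionals of $F$, so we may estimate them using any expansion of $F$. We use the best one, without knowing what it is. Normalize $\|F\|_1=1$, and let $G$ be the infimum of $\sum_x|g(x)|^{1/4}$ over all expansions, of any size. We show that the random expansion has expected value at most $\mathrm{poly}(k)\sqrt G$ for this sum. It cannot beat the infimum, so $G\le\mathrm{poly}(k)$.

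**Paper organization.** Section 2 fixes notation, and Section 3 proves Theorem 1.2. Section 4 derives the other two theorems and extends Theorem 1.2 to $L_p$ norms. Section 5 lists open problems.

## 2 Preliminaries

Norms are taken with respect to counting measure, so $\|F\|_1=\sum_\omega|F(\omega)|$. We often use the inequality $|\sum_j r_j|^q\le\sum_j|r_j|^q$ for $0<q\le1$.

A *probe* is a random linear functional $\lambda$ on $\mathbb R^\Omega$ that takes finitely many values. A fixed functional is a special case. Its norm is
$$\|\lambda\|=\max_{\|h\|_1=1}\mathbb E|\lambda(h)|,$$
which satisfies the triangle inequality. The functional $\Lambda=\lambda_1\otimes\cdots\otimes\lambda_n$ acts on functions on $\Omega^n$, and $\Lambda(P_x)=\prod_i\lambda_i(x_i)$.

**Claim 2.1.** *If $\lambda_1,\dots,\lambda_n$ are independent probes, then $\mathbb E|\Lambda(F)|\le\|F\|_1\prod_i\|\lambda_i\|$ for every $F:\Omega^n\to\mathbb R$.*

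*Proof.* For a point mass this follows from independence. The general case follows by the triangle inequality. □

## 3 Rewriting a function with little cancellation

**Theorem 1.2 (restated).** *There is a constant $C=O(m\log(m\kappa/\zeta))$ such that every $F$ with an expansion of size at most $k$ has an expansion of size at most $k^C$ and weight at most $k^C\|F\|_1$.*

The first lemma collects what we need about a single coordinate.

**Lemma 3.1.** *Let $M=\max(\kappa,1/\zeta)$ and $\delta=\zeta^2/4$.*

1. *For each $a\in V$ there is a probe $o_a$ such that $\|o_a\|\le1$, $o_a(a)=1$ always, and $\mathbb E|o_a(b)|^{1/2}\le(1-\delta)^2$ for all $b\in V\setminus\{a\}$.*
2. *For distinct $a,b\in V$ there is a functional $e_{a,b}$ of norm at most $M$ with $e_{a,b}(a)=1$ and $e_{a,b}(b)=0$.*
3. *There are $v_1,\dots,v_d\in V$, with $d\le m$, and functionals $u_1,\dots,u_d$ of norm at most $M$, such that $h=\sum_ju_j(h)v_j$ for all $h\in\mathrm{span}(V)$.*

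The proof is in Section 3.1. Fix the constants
$$A=2M,\qquad \tau=\frac{\delta}{2A},\qquad c=1+m\ln\frac{m^2A}{\tau}.$$
Note that $c=O(m\log(m\kappa/\zeta))$.

By item 3, for every $a\in V$, every functional $\ell$ and every $h\in\mathrm{span}(V)$,
$$h=\ell(h)\,a+\sum_{j=1}^d\big(u_j-u_j(a)\ell\big)(h)\,v_j. \tag{2}$$
If $\ell(a)=1$, then each functional $u_j-u_j(a)\ell$ vanishes at $a$.

**The random tree.** Let $X\subseteq V^n$ be the support of the given expansion, where $1\le|X|\le k$. We build a tree of depth $n$. Each node holds a nonempty subset of $X$, and the root holds $X$. Each edge carries a label from $V$ and a probe.

Consider a node at depth $i-1<n$ that holds $Z$. Let $a$ be the most frequent value of $z_i$ over $z\in Z$. Let $b$ be the most frequent among the other elements of $V$, possibly with frequency zero. Break ties by a fixed order. Toss a new coin that shows heads with probability $\tau$. On heads put $\ell=e_{a,b}$, and on tails let $\ell$ be a new independent copy of $o_a$. The node gets the following children.

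- One *main* child. Its edge has label $a$ and probe $\ell$. It holds $Z$ on tails, and $\{z\in Z:z_i\ne b\}$ on heads.
- For each $j\in[d]$, a *side* child. Its edge has label $v_j$ and probe $u_j-u_j(a)\ell$. It holds $\{z\in Z:z_i\ne a\}$. If this set is empty, the side children are omitted.

The coins determine the shape of the tree, the sets and the labels. Given the coins, the probes along any path are independent. Moreover, each side probe has norm at most $M+M^2\le A^2$.

For a leaf $t$, let $y_t\in V^n$ be the string of labels on its path, and let $\Lambda_t$ be the tensor product of the probes on its path.

**Lemma 3.2.** *For every outcome of the construction, $F=\sum_t\Lambda_t(F)P_{y_t}$, where $t$ ranges over the leaves.*

The proof is in Section 3.2. To bound the coefficients, we compare each leaf $t$ with an arbitrary string $x\in V^n$, which need not lie in $X$. Give the $i$-th edge on the path to $t$ the factor
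$$\begin{cases}
A&\text{for a side edge},\\
1&\text{for a main edge with label }x_i,\\
1-\delta&\text{for a main edge with another label, on tails},\\
1-\delta+A&\text{for a main edge with another label, on heads}.
\end{cases}$$
Let $w_t(x)$ be the product of these $n$ factors.

**Lemma 3.3.** *Fix the coins and a leaf $t$. For every expansion $F=\sum_xg(x)P_x$,*
$$\mathbb E|\Lambda_t(F)|^{1/2}\le\|F\|_1^{1/4}\sum_{x\in V^n}|g(x)|^{1/4}\,w_t(x).$$

**Lemma 3.4.** *The expected number of leaves is at most $k^c$. Also, $\mathbb E\sum_tw_t(x)\le k^c$ for every fixed $x\in V^n$.*

These are proved in Sections 3.3 and 3.4. We first deduce the theorem.

*Proof of Theorem 1.2.* The cases $F=0$ and $k=1$ are trivial, so assume $k\ge2$ and $\|F\|_1=1$. Let
$$G=\inf\Big\{\sum_x|g(x)|^{1/4}\;:\;F=\sum_{x\in V^n}g(x)P_x\Big\}.$$
Let $L$ be the number of leaves, and let $Y=\sum_t|\Lambda_t(F)|^{1/2}$. The construction has finitely many outcomes, so $\mathbb EY$ is finite.

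Fix any expansion $g$. Sum Lemma 3.3 over the leaves, average over the coins, and apply Lemma 3.4. This gives $\mathbb EY\le k^c\sum_x|g(x)|^{1/4}$. Taking the infimum over $g$,
$$\mathbb EY\le k^cG. \tag{3}$$

By Lemma 3.2, every outcome yields an expansion of $F$ once we merge leaves with the same label string. Merging does not increase the size, the weight, or the sum of fourth roots. Hence $G\le\sum_t|\Lambda_t(F)|^{1/4}\le\sqrt{LY}$ for every outcome. By Cauchy-Schwarz and Lemma 3.4,
$$G\le\sqrt{\mathbb EL\cdot\mathbb EY}\le\sqrt{k^c\,\mathbb EY}. \tag{4}$$

Together, (3) and (4) give $\mathbb EY\le k^{3c}$. So some outcome satisfies $L/k^c+Y/k^{3c}\le2$. Its expansion has size at most $2k^c$ and weight at most $Y^2\le4k^{6c}$. Since $k\ge2$, we may take $C=6c+2$. □

### 3.1 Proof of Lemma 3.1

For item 1, sample $\omega$ from $a$ and set $o_a(h)=h(\omega)/a(\omega)$. Then $o_a(a)=1$, and
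$$\mathbb E|o_a(h)|=\sum_{\omega:\,a(\omega)>0}|h(\omega)|\le\|h\|_1.$$
For $b\ne a$, let $\rho=\mathbb E|o_a(b)|^{1/2}=\sum_\omega\sqrt{a(\omega)b(\omega)}$. By Cauchy-Schwarz,
$$4\zeta^2\le\|a-b\|_1^2\le\|\sqrt a-\sqrt b\|_2^2\,\|\sqrt a+\sqrt b\|_2^2=4(1-\rho^2).$$
Thus $\rho\le1-\zeta^2/2\le(1-\delta)^2$.

For item 2, let $E=\{\omega:a(\omega)>b(\omega)\}$ and write $h(E)=\sum_{\omega\in E}h(\omega)$. Define
$$e_{a,b}(h)=\frac{h(E)-b(E)\,h(\Omega)}{a(E)-b(E)}.$$
This takes the required values at $a$ and $b$. The numerator has absolute value at most $\|h\|_1$, and the denominator is $\frac12\|a-b\|_1\ge\zeta$.

For item 3, among the bases of $\mathrm{span}(V)$ contained in $V$, choose one whose determinant has the largest absolute value. Call it $v_1,\dots,v_d$, and let $u_j$ be its coordinate functionals. Cramer's rule gives $|u_j(a)|\le1$ for all $a\in V$. By the definition of $\kappa$, it follows that $|u_j(h)|\le\kappa\|h\|_1$ on $\mathrm{span}(V)$. The Hahn-Banach theorem extends $u_j$ to $\mathbb R^\Omega$ with the same bound. □

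### 3.2 Proof of Lemma 3.2

Write $\lambda_{t,r}$ and $y_{t,r}$ for the probe and label of the $r$-th edge on the path to $t$. We claim that for every node at depth $i$ and every string $z$ that it holds,
$$\bigotimes_{r>i}z_r=\sum_{t}\Big(\prod_{r>i}\lambda_{t,r}(z_r)\Big)\bigotimes_{r>i}y_{t,r},$$
where $t$ ranges over the leaves below that node. For $i=n$ both sides equal $1$.

For a node at depth $i-1$, expand $z_i$ by (2). There is one term for each potential child. Suppose that a child is omitted or does not hold $z$. Then either it is a side child and $z_i=a$, or it is the main child, the coin shows heads, and $z_i=b$. In both cases its probe vanishes at $z_i$, so its term is zero. The induction hypothesis applies to all remaining children, which proves the claim.

At the root we get $P_z=\sum_t\Lambda_t(P_z)P_{y_t}$ for all $z\in X$. The lemma follows by linearity. □

### 3.3 Proof of Lemma 3.3

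We split $\Lambda_t$ into pieces and bound each piece in two ways, once using $\|F\|_1$ and once using $g$.

Write $y=y_t$ and $\Lambda_t=\lambda_1\otimes\cdots\otimes\lambda_n$. Let $s$ be the number of side edges on the path. Let $H$ be the set of coordinates at which the path takes a main edge and the coin shows heads. For each $i\in H$, introduce a new independent copy $o_i$ of $o_{y_i}$, and write
$$\lambda_i=o_i+(\lambda_i-o_i).$$
The probe $\lambda_i-o_i$ vanishes at $y_i$ and has norm at most $M+1\le A^2$.

Expanding the tensor product gives $\Lambda_t=\sum_{S\subseteq H}\Lambda^S$. Here $\Lambda^S$ uses $\lambda_i-o_i$ for $i\in S$, uses $o_i$ for $i\in H\setminus S$, and uses $\lambda_i$ elsewhere. For each fixed $S$ these $n$ probes are independent. The $s+|S|$ probes at side edges and in $S$ have norm at most $A^2$. At every other coordinate $i$, the probe is a copy of $o_{y_i}$.

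Put $q_S=\mathbb E|\Lambda^S(F)|^{1/2}$, so that
$$\mathbb E|\Lambda_t(F)|^{1/2}\le\sum_{S\subseteq H}q_S.$$
Jensen's inequality and Claim 2.1 give the first bound,
$$q_S\le A^{s+|S|}\|F\|_1^{1/2}. \tag{5}$$

For the second bound, let $D(x)$ be the set of coordinates $i$ at which the path takes a main edge and $x_i\ne y_i$. If $S\not\subseteq D(x)$, then $\Lambda^S(P_x)=0$. If $S\subseteq D(x)$, then $\mathbb E|\Lambda^S(P_x)|^{1/2}$ factors over the coordinates:

- Each side edge and each coordinate in $S$ contributes at most $A$.
- Each coordinate in $D(x)\setminus S$ contributes at most $(1-\delta)^2$, by Lemma 3.1.
- Every other coordinate contributes $1$.

Therefore
$$q_S\le A^{s+|S|}\sum_{x:\,S\subseteq D(x)}|g(x)|^{1/2}(1-\delta)^{2|D(x)\setminus S|}. \tag{6}$$

Take the geometric mean of (5) and (6), and bound the square root of the sum by the sum of the square roots:
$$q_S\le\|F\|_1^{1/4}A^{s+|S|}\sum_{x:\,S\subseteq D(x)}|g(x)|^{1/4}(1-\delta)^{|D(x)\setminus S|}.$$
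Now sum over $S\subseteq H$. The coefficient of $\|F\|_1^{1/4}|g(x)|^{1/4}$ is
$$A^s\sum_{S\subseteq D(x)\cap H}A^{|S|}(1-\delta)^{|D(x)\setminus S|}
=A^s(1-\delta+A)^{|D(x)\cap H|}(1-\delta)^{|D(x)\setminus H|},$$
which equals $w_t(x)$. □

### 3.4 Proof of Lemma 3.4

We prove both statements together. To count leaves, give every edge the factor $1$. For the second statement, use the factors that define $w_t(x)$.

For a node at depth $i$ holding $Z$, let $\Phi(i,Z)$ be the expected sum, over the paths from that node to a leaf, of the product of the factors on the path. This is well defined because the distribution of the subtree depends only on $i$ and $Z$. We show by downward induction on $i$ that
$$\Phi(i,Z)\le|Z|^c.$$
At depth $n$ we have $\Phi(n,Z)=1\le|Z|^c$.

Consider a node at depth $i-1$, with $a$ and $b$ as in the construction. Let $\theta$ be the fraction of $z\in Z$ with $z_i\ne a$. By the choice of $a$ and $b$, we have $\theta\le1-1/m$, and at least a $\theta/m$ fraction of $Z$ has $z_i=b$.

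There are at most $m$ side children. Each holds $\theta|Z|$ strings and has edge factor at most $A$. Their total contribution to $\Phi(i-1,Z)/|Z|^c$ is therefore at most
$$mA\theta^c\le mA\theta\,e^{-(c-1)/m}=\frac{\tau\theta}{m}.$$

It remains to show that the main child contributes at most $1-\tau\theta/m$. If we are counting leaves, or if $x_i=a$, its edge factor is $1$. Its contribution is then at most
$$(1-\tau)+\tau\Big(1-\frac\theta m\Big)^c\le1-\frac{\tau\theta}{m}.$$
Otherwise, we use only that it holds at most $|Z|$ strings. Its contribution is then at most its expected edge factor,
$$1-\delta+\tau A=1-\frac\delta2\le1-\tau\le1-\frac{\tau\theta}{m}.$$
This completes the induction. At the root, $\Phi(0,X)\le k^c$. □

## 4 Consequences and extensions

Both remaining theorems follow from one observation.

**Corollary 4.1.** *Let $R$ be a linear map on $\mathrm{span}(V)$ that sends every element of $V$ to a probability distribution. If $F$ has an expansion of size at most $k$, then $\|R^{\otimes n}F\|_1\le k^C\|F\|_1$, with $C$ as in Theorem 1.2.*

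*Proof.* Apply $R^{\otimes n}$ to the expansion given by Theorem 1.2. Each $R^{\otimes n}P_x$ has norm $1$. □

### 4.1 Proof of Theorem 1.1

Let $V$ be the set of distributions that $W$ assigns to the symbols of $\Sigma$. Since $\ker W\subseteq\ker W'$, there is a linear map $R$ on $\mathrm{span}(V)$ with $RW=W'$. It sends every element of $V$ to a distribution. The function $F=W^{\otimes n}f$ has an expansion of size at most $k$, and $R^{\otimes n}F=W'^{\otimes n}f$. So part 1 is Corollary 4.1 when $|V|\ge2$. When $|V|=1$, both norms equal $|\sum_xf(x)|$.

For part 2, set $\eta=\varepsilon(2k)^{-C}/4$ and $Q=\lceil2k/\eta\rceil$. Let $\mathcal N$ be the set of populations whose probabilities are multiples of $1/Q$. Then $|\mathcal N|\le(|\Sigma|^n(Q+1))^k$. Some member of $\mathcal N$ is within $L_1$ distance $\eta$ of $\pi$, and this remains true after applying $W^{\otimes n}$.

We use the minimum distance estimate [DL01, Chapter 6]. Given $N\ge2$ candidate distributions and $O(\eta^{-2}\log N)$ samples from an unknown distribution, it selects a candidate. With probability at least $0.9$, the $L_1$ error of that candidate is at most three times the error of the best candidate, plus $\eta$.

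Applied to the images of $\mathcal N$, it returns $\tilde\pi$ with $\|W^{\otimes n}(\tilde\pi-\pi)\|_1\le4\eta$, using the stated number of samples. The function $\tilde\pi-\pi$ is supported on at most $2k$ strings, so part 1 finishes the proof. □

### 4.2 Proof of Theorem 1.3

Let $V$ consist of the distributions on $\{0,1\}$ with biases $(1-\mu)/2+\mu r$, for $r\in B$. Then $\zeta\ge\mu\beta$. For distinct $a,b\in V$, every $h\in\mathbb R^2$ equals $e_{a,b}(h)a+e_{b,a}(h)b$. The estimate in Section 3.1 therefore gives $\kappa\le2/\zeta$. Since $m\le2/\beta$, we get $C=O(m\log(2/\mu\beta))$.

The function $T_\mu F$ has an expansion over $V$ of size at most $k$. Apply Corollary 4.1 to it, with $R$ the inverse of the noise operator on one bit. This gives $\|F\|_1\le k^C\|T_\mu F\|_1$.

For the lower bound we use a standard Vandermonde construction. Let $\chi_S(\omega)=(-1)^{\sum_{i\in S}\omega_i}$. The product distribution on $m-1$ bits with all biases equal to $r$ is
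$$2^{-(m-1)}\sum_{S\subseteq[m-1]}(1-2r)^{|S|}\chi_S .$$
The matrix with entries $(1-2r)^j$, for $r\in B$ and $0\le j<m$, is invertible. Hence some linear combination of these $m$ distributions is the parity $\chi_{[m-1]}$.

Taking tensor powers, the parity on $(m-1)t$ bits is a combination of $k=m^t$ product distributions with biases in $B$. The operator $T_\mu$ multiplies it by
$$\mu^{(m-1)t}=k^{-\frac{m-1}{\log m}\log\frac1\mu}.$$
An infinite set of biases has finite subsets of every size, so it admits no fixed exponent. □

The logarithmic dependence on $1/\beta$ is also necessary. Take $B=\{0,1/n\}$, and let $F$ be the difference of the two product distributions on $n$ bits with constant biases $1/n$ and $0$. Then $k=2$ and $\|F\|_1=2(1-(1-1/n)^n)\ge1$. After applying $T_{1/2}$, the two biases are $\frac14+\frac1{2n}$ and $\frac14$. The relative entropy between the resulting product distributions is at most $4/(3n)$, so Pinsker's inequality gives $\|T_{1/2}F\|_1\le2/\sqrt n$.

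### 4.3 Signed factors and other norms

Theorem 1.2 does not depend on the factors being nonnegative, or on the choice of $L_1$. Define expansions as before for any finite $V\subset\mathbb R^\Omega$.

**Theorem 4.2.** *Let $1\le p<\infty$, and let $V\subset\mathbb R^\Omega$ be a finite set of pairwise non-proportional vectors of $L_p$ norm $1$. There is a constant $C=C(V,p)$ such that every $F$ with an expansion of size at most $k$ has an expansion of size at most $k^C$ and weight at most $k^C\|F\|_p$.*

*Proof.* We may assume $|V|\ge2$. Redefine the norm of a probe as $\max_{\|h\|_p=1}(\mathbb E|\lambda(h)|^p)^{1/p}$. Applying independent probes one coordinate at a time gives
$$\mathbb E|\Lambda(F)|^p\le\|F\|_p^p\prod_i\|\lambda_i\|^p.$$
So Claim 2.1 holds with $\|F\|_p$ in place of $\|F\|_1$. Apart from Lemma 3.1, Section 3 uses only this claim, the triangle inequality for probes, and the fact that the elements of $V$ have norm $1$. It thus suffices to prove Lemma 3.1 for some $M\ge1$ and $0<\delta<1$. Items 2 and 3 hold for some $M$ by linear algebra.

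For item 1, sample $\omega$ with probability $|a(\omega)|^p$ and set $o'(h)=h(\omega)/a(\omega)$. Let $o_a$ equal $o'$ with probability $1/2$, and equal the fixed functional $\mathbb Eo'$ otherwise. Both have norm at most $1$ and take the value $1$ at $a$. In particular, $\mathbb E|o_a(b)|^{1/2}\le1$ for all $b\in V$.

Suppose that equality holds. Then $\mathbb E|o'(b)|^{1/2}=1$ and $|\mathbb Eo'(b)|=1$. Since $\mathbb E|o'(b)|^p\le1$, the first equation forces $|o'(b)|=1$ always. The second then forces $o'(b)$ to have constant sign. So $b=\pm a$ on the support of $a$, and hence everywhere, because both vectors have norm $1$. The inequality is therefore strict for every $b\in V\setminus\{a\}$. As $V$ is finite, a suitable $\delta$ exists. □

## 5 Open problems

As $\mu\to0$, the coefficient of $\log(1/\mu)$ in Theorem 1.3 is determined up to a factor of $O(\log m)$.

**Problem 5.1.** *Is the best coefficient of order $m/\log m$?*

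Our example showing that separation is necessary uses biases close to $0$.

**Problem 5.2.** *If $B\subset[1/4,3/4]$, does Theorem 1.3 hold with an exponent that depends only on $m$ and $\mu$?*

Example (1) shows that new terms are needed, but it does not show that many are needed.

**Problem 5.3.** *Can the size in Theorem 1.2 be made nearly linear in $k$, with the weight still at most $\mathrm{poly}(k)\|F\|_1$?*

**Problem 5.4.** *Does Theorem 4.2 hold for $p=\infty$?*

For $V=\{(1,\frac12),(1,-\frac12)\}$, the entries of $F$ are the scaled Fourier coefficients $2^{-|S|}\widehat g(S)$ of its expansion $g$. This case of Problem 5.4 is equivalent to [LZ14, Problem 4.2], which asks for an inverse-polynomial Fourier coefficient of logarithmic degree.
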